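# Monte-Carlo Tree Search: What Do MC-Backups Really Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For MDPs with $K$ actions, $B$ outcomes per action and horizon $H$, the known error exponent of tree search with MC-backups deteriorates as $(9BK)^{-H}$. We prove an exponent of order $K^{-H}H^{-3}$ that is independent of $B$, together with an exponentially shorter cooling period. When each depth of the search tree has its own rollout, as in BRUE, we determine both quantities up to absolute constants. The cooling period then depends on the transitions only through the entropy of one optimal policy, a guarantee that provably fails for DP-backups.

## 1 INTRODUCTION

In a Markov decision process (MDP) $\langle S,A,\mathbb P,R\rangle$, applying an action at a state yields a random next state and a reward. An agent that plans *online* simulates the MDP for a while, and then commits to one action at its current state $s_0$. Its *simple regret* is the expected reward over the next $H$ steps that this commitment forfeits, assuming optimal behavior afterwards.

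Monte-Carlo tree search (MCTS) [14] bases this choice on action-value estimates gathered from rollouts. The estimates can be maintained by *MC-backups*, which average sampled returns, or by *DP-backups*, which apply the Bellman equation to an empirical model [12]. Combined with uniform exploration, these rules give the algorithms BRUE [6] and MaxBRUE [5], called MC and DP below.

Feldman & Domshlak [4] compared the two. Their bound on the probability that MC has simple regret at least $\delta$ after $n$ iterations [4, Prop. 2, reading its $\Delta$ as $\delta$] is

$$\Big(\frac{6B^2K}{\delta^2}\Big)^{H-1}(9BK)^{\frac12(H-1)^2}(H-1)!^2\;\exp\Big(-\frac{\delta^2n}{2K(9BK)^{H-1}H^2}\Big).$$

Such a bound is vacuous during an initial *cooling period*, and then decays at the rate given by its exponent. They shortened the cooling period by making the algorithm forget old samples. They also pointed out that their analysis ignores the correlation between successive estimates, and argued informally that MC should do much better when the transitions concentrate on few outcomes.

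We give an analysis that accounts for this correlation, by bounding the loss that a node accumulates over the entire run. It removes the factor $(9B)^{H-1}$ from the exponent at the price of one factor of $H$, and it needs no forgetting. For search trees with a separate rollout per depth, it gives a bound that is tight and that also improves on the later worst-case guarantee of MDP-GapE [8]. Section 3 states and discusses the results, and Section 4 proves them.

## 2 BACKGROUND

Rewards lie in $[0,1]$. Each state has between $1$ and $K$ applicable actions, each action has at most $B$ outcomes, and $H,K,B\ge2$. A *node* $x=s\langle h\rangle$ is a state with $h$ steps to go. The root is $x_0=s_0\langle H\rangle$, and *layer* $X_h$, $1\le h\le H$, consists of the reachable nodes with $h$ steps to go.

A policy $\pi$ maps nodes to actions and has values $V^\pi,Q^\pi$. The optimal values are $V,Q$, and $\pi^*$ is a policy that is optimal at every node. The probability that $\pi$ reaches $y$ from $x$ is $d^\pi(y|x)$, and $d^\pi(y)=d^\pi(y|x_0)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

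MC stores the average $\widehat Q(x,a)$ of all samples received by the pair $(x,a)$, with $\widehat Q=-\infty$ before the first sample. Let $\pi_t$ be the greedy policy at the start of iteration $t$. Ties are broken by a priority order that is either fixed or drawn independently in each iteration. An iteration backs up one pair in each layer, according to one of two schedules.

- **Shared** [4, 5]. One rollout from $x_0$ picks its actions uniformly at random. For each of its steps $(x,a,r,x')$, the pair $(x,a)$ receives $r$ plus the return of a fresh rollout of $\pi_t$ from $x'$.
- **Separate** [6]. For each $h$, an independent rollout from $x_0$ picks uniform actions down to and including layer $h$, and then follows $\pi_t$. Its pair in layer $h$ receives the return collected from that pair onwards.

Either way, an iteration makes at most $H^2$ simulator calls. After $n$ iterations MC recommends $\pi_{n+1}(x_0)$, with simple regret
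$$\mathrm{reg}_n=V(x_0)-Q(x_0,\pi_{n+1}(x_0)).$$

This description fixes three implementation choices. All outcomes come from the simulator, as in the variant $\mathsf{MC_M}$ of [4]. Exploration is uniform, without the round-robin simplification used for the bounds in [4]. Finally, all samples of an iteration use $\pi_t$, which amounts to processing the layers from the root down. The sweep in [6] runs in the opposite direction, and our proofs do not cover that order.

DP also issues one uniform rollout per iteration, and applies Bellman backups along it. On a tree, it recommends an optimal root action of the empirical MDP.

## 3 WORST-CASE GUARANTEES VS. EFFECTIVE BRANCHING

Our first bound holds for every MDP, including those in which different paths lead to the same node.

**Proposition 1** *Run MC with either schedule. For every $\delta>0$ and every $n\ge CH^3K^HB^{H-1}\ln K/\delta^2$,*
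$$\mathbb P\{\mathrm{reg}_n\ge\delta\}\le \exp\Big(-\frac{c\,\delta^2n}{H^3K^H}\Big).$$

For the second bound, define the *width* of a policy as
$$W(\pi)=\max_h\Big(\sum_{x\in X_h}\sqrt{d^\pi(x)}\Big)^2 .$$
Thus $\ln W(\pi)$ is the largest Rényi entropy of order $1/2$ among the state distributions of $\pi$, and $1\le W(\pi)\le B^{H-1}$.

Call the search *bottleneck-free* if a uniform rollout visits each non-root node with probability at most $1/2$. If the root has at least two actions, this holds in every tree. It can then also be enforced in any MDP by keeping separate statistics below each root action, which changes neither $K$, $B$, the values, nor the width of any policy.

**Proposition 2** *Run MC with the separate schedule, and let the search be bottleneck-free. For every policy $\pi$, every $\delta>0$ and every $n\ge CK^HW(\pi)\ln K/\delta^2$,*
$$\mathbb P\{\mathrm{reg}_n\ge V(x_0)-V^\pi(x_0)+\delta\}\le \exp\Big(-\frac{c\,\delta^2n}{K^H}\Big).$$

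For $\pi=\pi^*$ the event is $\{\mathrm{reg}_n\ge\delta\}$. Apart from the constants, neither the exponent nor the cooling period of MC can be improved.

**Proposition 3** *Let $W=b^{H-1}$ for an integer $1\le b\le B$, let $\delta\le1/24$, and let $n\ge CH^2K\ln K/\delta^2$. For either schedule, there is a tree-structured MDP with $W(\pi^*)=W$ on which*
$$\mathbb P\{\mathrm{reg}_n\ge\delta\}\ge\tfrac1{16}\exp(-C\delta^2n/K^H).$$
*If also $n\le cK^HW\ln K/\delta^2$, there is one on which this probability is at least $1/18$.*

The table lists the number of iterations that each result requires for regret below $\delta\le1$ with probability $1-e^{-\xi}$. Entries are in units of $K^H/\delta^2$, up to absolute constants.

| Algorithm | Iterations |
|---|---|
| MC [4, Prop. 2] | $H^2(9B)^{H-1}\,(H^2\ln(BK)+H\ln(1/\delta)+\xi)$ |
| MC with forgetting [4, Prop. 3] | $H^2(9B)^{H-1}\,(H\ln(BKH/\delta)+\xi)$ |
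| DP [4, Prop. 1] | $H^2B^{H-1}\,(H\ln(BK)+\xi)$ |
| MDP-GapE, worst case [8, Cor. 1] | $B^{H-1}\,(BH\ln(BK)+\xi)$ |
| **MC, Proposition 1** | $H^3\,(B^{H-1}\ln K+\xi)$ |
| **MC, Proposition 2** | $W(\pi^*)\ln K+\xi$ |

An iteration of MC costs up to $H$ rollouts, against one for DP and MDP-GapE. Since $H\le B^{H-1}$, the last row stays below the four earlier bounds even after it is multiplied by $H$.

**The branching factor $B$** In the four earlier bounds, $B^{H-1}$ multiplies the confidence level $\xi$. In ours it enters only the cooling period. Proposition 1 is also stronger than the bound obtained with forgetting, so that bound does not depend on discarding any samples.

**The entropy of the optimal policy** If every transition distribution $p$ used by $\pi$ satisfies $(\sum_y\sqrt{p(y)})^2\le b$, then $W(\pi)\le b^{H-1}$ by subadditivity of the square root. The concentrated transitions in the experiments of [4] have $B=20$ but $b\approx5.4$. Transitions that $\pi$ does not use play no role in Proposition 2. DP has no such guarantee.

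**Proposition 4** *For all $H,K,B\ge2$ and all sufficiently small $\delta$, there are a tree-structured MDP with $W(\pi^*)=1$ and an $n\ge cK^HB^{H-1}\ln K/\delta^2$ such that, after $n$ iterations, DP has simple regret $\delta$ with probability at least $1/14$.*

On this MDP, the cooling period of DP exceeds the one in Proposition 2 by a factor of order $B^{H-1}$.

**Other planners** Exponents free of $B$ were known for methods that evaluate whole policies, such as reusable trajectories [10] and CraftyUniform [6]. Their cooling periods grow with the complexity of the entire policy class. A dependence on $d^{\pi^*}$ alone is known for value iteration with explicit pessimistic penalties [18], where the width is multiplied by the logarithm of the number of states over the failure probability. Proposition 2 makes the confidence term additive, has no dependence on the number of states, and uses no penalty.

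Sparse sampling [11] and multilevel estimators [17] avoid $B$ by repeated sampling at interior states, but need a higher power of $1/\delta$. Gap-dependent bounds for adaptive exploration [8, 16] can be smaller than ours on favorable instances. Our tightness claim concerns MC, not all planners. We leave open whether the factor $H^3$ is needed for the shared schedule.

## 4 PROOFS

We condition throughout on the tie-breaking orders. Let $\mathcal F_t$ be the history of the first $t$ iterations, and put
$$q_t=Q^{\pi_t},\qquad v_t=V^{\pi_t},\qquad T_t(x,a)=\sum_{\tau\le t}q_\tau(x,a).$$
Given $\mathcal F_{t-1}$, a pair $(x,a)$ with $x\in X_h$ is backed up with a probability $\mu_x$ that depends on neither $a$ nor $t$. Its sample $Y_t\in[0,h]$ then has mean $q_t(x,a)$. A uniform choice agrees with any given action with probability at least $1/K$, so for every $\pi$,
$$d^\pi(x)\le K^{H-h+1}\mu_x.\tag{1}$$

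Unrolling the Bellman equations of $\pi$ and $\pi_\tau$ gives the performance difference identity [9]:
$$V^\pi(x)-q_\tau(x,\pi(x))=\sum_{y\text{ strictly below }x}d^\pi(y|x)\,\big[q_\tau(y,\pi(y))-q_\tau(y,\pi_\tau(y))\big].\tag{2}$$
As in [3], we use it to split the loss among the nodes.

### 4.1 Concentration across a layer

Call a family $(Z_x)_{x\in X_h}$ of nonnegative random variables *tame* if
$$\mathbb E\exp\Big(\sum_x\theta_xZ_x^2\Big)\le K^{\sum_x\theta_x}\qquad\text{for all }\theta\in[0,1]^{X_h}.$$
For a family $U=(U_x)_{x\in X_h}$ and a number $u>0$, write $U\preceq u$ if there is a tame $Z$ with
$$U_x\le C\,u\,h\,Z_x/\sqrt{\mu_x}\qquad\text{for all }x\in X_h .$$
We use three facts.

- By Jensen's inequality, tame families form a convex set. Hence relations $U^j\preceq u_j$ with a common constant add up to $\sum_jU^j\preceq\sum_ju_j$, with the same constant.
- The constant family $\sqrt{\ln2}$ is tame, so $h\le h/\sqrt{\mu_x}\preceq1$.
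- The family $Z/\sqrt5$ is tame whenever
$$\mathbb E\exp\Big(\sum_{x\in I}Z_x^2\Big)\le K^{5|I|}\qquad\text{for all }I\subseteq X_h.\tag{3}$$
Indeed, $\ln\mathbb E\exp(\sum\theta_xZ_x^2)$ is convex in $\theta$, so the bound $5\ln K\sum\theta_x$ extends from the vertices to the whole cube. Apply it at $\theta/5$.

**Lemma 1** *Let $U\preceq u$ in layer $h$, let $p\ge1$, and put $\kappa=uhK^{(H-h+1)/2}$. Then*

*(a) $\big\|\sum_xd^\pi(x)U_x^+\big\|_p\le C\kappa\sqrt{W(\pi)\ln K+p}$ for each fixed $\pi$;*

*(b) $\big\|\max_\pi\sum_xd^\pi(x)U_x^+\big\|_p\le C\kappa\sqrt{B^{H-1}\ln K+p}$.*

*Proof.* By (1), the sum is at most $C\kappa\sum_x\sqrt{d^\pi(x)}Z_x$. Note that if $\Gamma\ge0$ and $\mathbb Ee^\Gamma\le e^m$, then $\mathbb P\{\Gamma\ge m+z\}\le e^{-z}$, and so $\|\sqrt\Gamma\|_p\le\sqrt{m+p}$.

For (a), let $W=W(\pi)$ and $\theta_x=\min\{1,\sqrt{Wd^\pi(x)}\}$. Summing over the support of $d^\pi$, we have $\sum\theta_x\le W$ and $\sum d^\pi(x)/\theta_x\le2$. Cauchy–Schwarz gives $\sum\sqrt{d^\pi(x)}Z_x\le\sqrt{2\Gamma}$ with $\Gamma=\sum\theta_xZ_x^2$, and $\mathbb Ee^\Gamma\le K^W$.

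For (b), the support of $d^\pi$ in $X_h$ has at most $B^{H-1}$ nodes. There are at most $K^{1+B+\dots+B^{H-2}}\le K^{B^{H-1}}$ such supports. Let $\Gamma$ be the largest sum of $Z_x^2$ over one of them. Then $\sum\sqrt{d^\pi(x)}Z_x\le\sqrt\Gamma$ for all $\pi$, and $\mathbb Ee^\Gamma\le K^{2B^{H-1}}$. ∎

**Lemma 2** *Fix a time window $(i,t]$ of length $w$. Suppose each $x\in X_h$ has at most $K+1$ adapted sequences $g_\tau$. Each satisfies $|g_\tau|\le2h$, and vanishes unless $(x,b_\tau)$ is backed up at time $\tau$, for some $\mathcal F_{\tau-1}$-measurable action $b_\tau$. Let $M_x$ be the maximum of*
$$\Big|\sum_{\tau=i+1}^{t'}\big(g_\tau-\mathbb E[g_\tau|\mathcal F_{\tau-1}]\big)\Big|$$
*over these sequences and over $i\le t'\le t$. Then $\min\{M_x/\mu_x,\,hw\}\preceq\sqrt w$.*

*Proof.* Divide $g$ and $M$ by $h$. Put $m_x=\mu_xw$ and $Z_x=\min\{M_x,m_x\}/(8\sqrt{m_x})$. We claim that for $I\subseteq X_h$ and integers $j_x\ge0$,
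$$\mathbb P\{Z_x^2\ge j_x\text{ for all }x\in I\}\le\prod_{x\in I}(2K+2)e^{-4j_x}.$$
We may assume $\lambda_x:=\sqrt{j_x/m_x}\le1/8$, as otherwise the event is empty. For each $x$ choose one sequence $g^x$ and a sign. Set the signed sequence to zero after its martingale first reaches $8\sqrt{j_xm_x}$.

At most one node of the layer has a nonzero term at any time. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\big[e^{\sum_x\lambda_xg^x_\tau}\,\big|\,\mathcal F_{\tau-1}\big]\le\exp\sum_x\big(\lambda_x\mathbb E[g^x_\tau|\mathcal F_{\tau-1}]+4\lambda_x^2\mu_x\big).$$
By iteration and Markov's inequality, all the chosen martingales reach their thresholds with probability at most
$$\exp\sum_x\big(4\lambda_x^2m_x-8\lambda_x\sqrt{j_xm_x}\big)=e^{-4\sum_xj_x}.$$
A union bound over the choices proves the claim.

Summing over the values of $\lfloor Z_x^2\rfloor$ gives $\mathbb E\exp\sum_{x\in I}Z_x^2\le(6K+6)^{|I|}\le K^{5|I|}$, which is (3). ∎

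### 4.2 The dynamics of a single node

We omit the node $x\in X_h$ from the notation. Let $a_\tau=\pi_\tau(x)$ be the *leader* at time $\tau$. Let $N_\tau(a)$ and $\widehat Q_\tau(a)$ be the count and the estimate after iteration $\tau$, and let $\widehat V_\tau=\max_a\widehat Q_\tau(a)$. Define
$$\Phi_t=\max_aT_t(a)-T_t(a_{t+1}),$$
$$G_{i,t}=\sum_{\tau=i+1}^t\big[q_\tau(a_\tau)-q_\tau(a_{t+1})\big],$$
$$L_n=\max_aT_n(a)-\sum_{\tau\le n}q_\tau(a_\tau).$$
The first two compare the latest leader with the best fixed action and with the past leaders. The third is the cumulative regret of the node.

Call a time $\tau$ *good* if $N_{\tau-1}(a)\ge\mu\tau/2$ for all $a$. At a good time, the *overshoot* is $O_\tau=\widehat V_\tau-\widehat Q_\tau(a_\tau)\ge0$. It vanishes unless some action $J_\tau$ of $x$ is backed up at time $\tau$. Let $\Lambda$ be the sum of $N_\tau(J_\tau)O_\tau$ over the good times $\tau\le n$ at which $x$ is backed up.

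**Lemma 3** *In every layer, under either schedule,*
$$\Phi_t\preceq\sqrt t,\qquad G_{i,t}\preceq\sqrt{t-i},\qquad L_n-2\min\{\Lambda/\mu,hn\}\preceq\sqrt n .$$

*Proof.* We first control the counts. Let
$$\varepsilon_\tau=\min\Big\{1,\frac{1+\max_a|N_{\tau-1}(a)-\mu\tau|}{\mu\tau}\Big\}.$$
Apply Lemma 2 on $(0,\tau]$ to the backup indicators multiplied by $h$. With the resulting $M$,
$$h\varepsilon_\tau\le\tau^{-1}\min\{M/\mu,h\tau\}+h\sqrt{2/(\mu\tau)}\preceq\tau^{-1/2}.$$

Now fix a window $(i,t]$ of length $w$. Let $\sigma$ be its last time that is not good, or $i$ if all its times are good. If $\sigma>i$, some action has $N_{\tau-1}<\mu\sigma/2<\frac23\mu\tau$ for all $\tau\in(3\sigma/4,\sigma]$, and there $\varepsilon_\tau\ge1/3$. At least $(\sigma-i)/4$ of these times lie in the window. Hence
$$\sigma-i\le12\sum_{\tau=i+1}^t\varepsilon_\tau.\tag{4}$$

Next, let $b_\tau$ be either a constant action or the leader $a_\tau$. At good times put
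$$r_\tau=\frac{\mu\tau}{N_{\tau-1}(b_\tau)+1},\qquad g_\tau=r_\tau\mathbf 1\{J_\tau=b_\tau\}\big(Y_\tau-\widehat Q_{\tau-1}(b_\tau)\big),$$
and at other times put $g_\tau=0$. At good times $r_\tau\le2$ and $|r_\tau-1|\le2\varepsilon_\tau$, and the averaging rule gives
$$\tau\widehat Q_\tau(b_\tau)-(\tau-1)\widehat Q_{\tau-1}(b_\tau)=q_\tau(b_\tau)+\frac{g_\tau-\mathbb E[g_\tau|\mathcal F_{\tau-1}]}{\mu}+(r_\tau-1)\big(q_\tau(b_\tau)-\widehat Q_{\tau-1}(b_\tau)\big).$$

Let $M$ now be the maximum of Lemma 2 for these sequences, and set
$$\Xi=2M/\mu+14h\sum_{\tau=i+1}^t\varepsilon_\tau.$$
Then $\min\{\Xi,hw\}\preceq\sqrt w$, because $\sum_{\tau=i+1}^t\tau^{-1/2}\le2\sqrt w$. Also $h(\sigma-i)\le\Xi$ by (4).

Each of $\Phi_t,G_{i,t},L_n$ is at most $h$ times the length of its window. It therefore suffices to bound them by $4\Xi$, with an extra $2\Lambda/\mu$ for $L_n$. If $\sigma=t$ this is immediate, since then $hw\le\Xi$.

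Otherwise all the estimates $\widehat Q_\sigma(a)$ are finite. Summing the identity above over $(\sigma,t]$ gives
$$\Big|t\widehat Q_t(a)-\sigma\widehat Q_\sigma(a)-\sum_{\tau=\sigma+1}^tq_\tau(a)\Big|\le\Xi\quad\text{for all }a,\tag{5}$$
$$\Big|t\widehat V_t-\sigma\widehat V_\sigma-\sum_{\tau=\sigma+1}^t\big(q_\tau(a_\tau)+\tau O_\tau\big)\Big|\le\Xi.\tag{6}$$

For $a=a_{t+1}$ we have $t\widehat Q_t(a)-\sigma\widehat Q_\sigma(a)\ge t\widehat V_t-\sigma\widehat V_\sigma$. As $O_\tau\ge0$, (5) and (6) give $G_{i,t}\le2\Xi+h(\sigma-i)\le3\Xi$.

For $i=0$, (5) gives $|t\widehat Q_t(a)-T_t(a)|\le2\Xi$ for all $a$, and so $\Phi_t\le4\Xi$.

Finally, take $i=0$ and $t=n$. Then $\max_aT_n(a)\le n\widehat V_n+2\Xi$ and $\sigma\widehat V_\sigma\le\Xi$. Good times satisfy $\tau\le2N_\tau(J_\tau)/\mu$, so (6) gives $L_n\le4\Xi+2\Lambda/\mu$. ∎

### 4.3 Proof of Proposition 1

The bound on $G$ says that the current greedy policy is nearly as good as the average of its predecessors over any recent window. We use this to pass the cumulative loss up one layer at a cost of only $1+1/H$.

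Fix $x\in X_h$ and put $u_t=tV(x)-\max_aT_t(x,a)\ge0$, with $u_0=0$. Sum (2) over $\tau\in(i,t]$ with $\pi=\pi_{t+1}$. For $b=\pi_{t+1}(x)$ this gives
$$(t-i)\,v_{t+1}(x)=T_t(x,b)-T_i(x,b)-\sum_yd^{\pi_{t+1}}(y|x)G_{i,t}(y),$$
where $y$ ranges strictly below $x$. By the definitions of $\Phi_t$ and $u_t$,
$$(t-i)\big(V(x)-v_{t+1}(x)\big)\le u_t-u_i+\Phi_t(x)+\sum_yd^{\pi_{t+1}}(y|x)G_{i,t}(y).\tag{7}$$

We average (7) over $i$, using the weights that Jin et al. [7] introduced for Q-learning. Here they appear only in the analysis. Let
$$D_t=(H+1)\,t(t+1)\cdots(t+H-1),\qquad \Pi_t=\sum_{\tau\le t}D_\tau=t(t+1)\cdots(t+H),$$
and let $\gamma_{i,t}=(D_{i+1}-D_i)/\Pi_t\ge0$ for $0\le i<t$. Then
$$\sum_i\gamma_{i,t}(t-i)=1,\qquad\sum_i\gamma_{i,t}=\frac{H+1}{H+t}\le\frac{2H}t,\qquad\sum_i\gamma_{i,t}\sqrt{t-i}\le\sqrt{\frac{2H}t},\tag{8}$$
the last by Cauchy–Schwarz.

Since $1/\Pi_t=(1+1/H)(1/D_t-1/D_{t+1})$, we have
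$$\sum_{t\le n}\sum_{i<t}\gamma_{i,t}(u_t-u_i)=\Big(1+\frac1H\Big)\sum_{\tau\le n}\Big(1-\frac{D_\tau}{D_{n+1}}\Big)(u_\tau-u_{\tau-1})\le\Big(1+\frac1H\Big)\max_{\tau\le n}u_\tau.$$
The inequality is summation by parts, as the coefficients $1-D_\tau/D_{n+1}$ decrease from at most $1$ to $0$. Taking $a=\pi^*(x)$ in the definition of $u_\tau$ shows that
$$\max_{\tau\le n}u_\tau\le\sum_{x'}\mathbb P(x'|x,\pi^*(x))\sum_{t\le n}\big(V(x')-v_t(x')\big).$$

Define
$$\mathcal R_h=\sum_{x\in X_h}d^{\pi^*}(x)\sum_{t\le n}\big(V(x)-v_t(x)\big),\qquad \mathcal R_0=0.$$
Multiply (7) by $\gamma_{i,t}d^{\pi^*}(x)$ and sum over $i<t\le n$ and $x\in X_h$. The weights $\sum_xd^{\pi^*}(x)d^{\pi_{t+1}}(y|x)$ are the reach probabilities of the policy that switches from $\pi^*$ to $\pi_{t+1}$ at layer $h$. Using $V(x)-v_1(x)\le h$, we obtain
$$\mathcal R_h\le\Big(1+\frac1H\Big)\mathcal R_{h-1}+h+\sum_{t\le n}\sum_{i<t}\gamma_{i,t}\Big[\sum_{x\in X_h}d^{\pi^*}(x)\Phi_t(x)+\sum_{j<h}\max_\pi\sum_{y\in X_j}d^\pi(y)G_{i,t}^+(y)\Big].$$

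Let $p\ge1$ and $\Omega=\sqrt{B^{H-1}\ln K+p}$, and note that $\sum_jjK^{(H-j+1)/2}\le CK^{H/2}$. By Lemmas 1(b) and 3 and by (8), the double sum has $L^p$ norm at most
$$C\Omega\sqrt n\,\big(HhK^{(H-h+1)/2}+\sqrt H\,K^{H/2}\big).$$
Unrolling the recursion with $(1+1/H)^H\le e$ gives $\|\mathcal R_{H-1}\|_p\le C\Omega\sqrt{nH^3K^H}$.

At the root, $q_t\le Q$ implies
$$n\cdot\mathrm{reg}_n\le nV(x_0)-T_n(x_0,\pi_{n+1}(x_0))\le\Phi_n(x_0)+\mathcal R_{H-1}.$$
Bounding $\Phi_n(x_0)$ by Lemmas 1 and 3, we get
$$\|\mathrm{reg}_n\|_p\le C\sqrt{H^3K^H(B^{H-1}\ln K+p)/n}.$$

Take $p=c\delta^2n/(H^3K^H)$ with $c$ small. The assumption on $n$, with a large enough constant, gives $p\ge2B^{H-1}\ln K\ge1$. Hence $\|\mathrm{reg}_n\|_p\le\delta/e$, and Markov's inequality gives $\mathbb P\{\mathrm{reg}_n\ge\delta\}\le e^{-p}$. ∎

### 4.4 Proof of Proposition 2

Under the separate schedule, a node sees a random subsample of a sequence of returns that it cannot influence. Li & Tewari [15] showed by anti-concentration that subsampling stabilizes the leader, and a related effect is used in [2]. We need a version for sample averages that has Gaussian tails, loses no logarithm of $n$, and holds jointly over a layer.

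**Lemma 4** *Under the assumptions of Proposition 2, $\min\{\Lambda/\mu,hn\}\preceq\sqrt{Kn}$ in every layer $h<H$.*

*Proof.* For each $\tau$ and each pair $(x,a)$ of layer $h$, simulate the return $y_\tau(x,a)$ that the pair would receive if it were selected. These returns depend only on the lower layers and on fresh randomness. The selected pairs $\omega_1,\dots,\omega_n$ are therefore i.i.d. and independent of the whole table $y$. Condition on $y$, and divide all returns by $h$. Steps 1–3 treat a single node.

*Step 1: overshoots as integrals.* For an action $a$ and a time $\tau$, let $\chi$ be the largest estimate of the other actions before time $\tau$, possibly $-\infty$. For $z\in[0,1]$ define two events.

- $\mathcal P^+_z$: $a$ is not the leader, but one more sample of value $z$ would put its average strictly above $\chi$. This implies $z>\chi$.
- $\mathcal P^-_z$: $a$ is the leader, but one more sample of value $z$ would put its average strictly below $\chi$. This implies $z<\chi$.

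If $J_\tau=a$, let
$$o_\tau=\int_0^{y_\tau(a)}\mathbf 1_{\mathcal P_z^+}\,dz+\int_{y_\tau(a)}^1\mathbf 1_{\mathcal P_z^-}\,dz\in[0,1].$$
Let $o_\tau=0$ if the node is not backed up.

The updated average of $a$ is affine in its new sample, with slope $1/N_\tau(a)$. The overshoot is the distance by which this average crosses $\chi$. Thus $o_\tau=N_\tau(a)O_\tau$ at good times, and $\Lambda\le\sum_{\tau\le n}o_\tau$.

*Step 2: the mean over a window.* We claim that, given any selections up to time $i$,
$$\mathbb E\sum_{\tau=i+1}^{i+w}o_\tau\le C\big(\sqrt{K\mu w}+K\big).\tag{9}$$
Since $|A(x)|\mu\le1/2$, each selection can be generated in two stages. First at most one action is *offered*, each with probability $2\mu$. Then a fair sign $\zeta_\tau=\pm1$ accepts or rejects the offer. Condition on the offers in the window.

Consider an offer to $a$ at time $\tau$ and a level $z\le y_\tau(a)$. Let $\mathcal T$ be the set of earlier times $j$ in the window at which $a$ was offered and $y_j(a)\ge z$. Put
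$$r=|\mathcal T|,\qquad \Sigma=\sum_{j\in\mathcal T}\zeta_j,\qquad \mathcal P=\mathcal P_z^+,\qquad \mathcal E=\{a_\tau=a,\ \chi<z\}.$$

The value $\chi$ does not depend on the signs in $\mathcal T$. Accepting an offer $j\in\mathcal T$ adds a sample of value at least $z$, so $\mathbf 1_{\mathcal E}$ is nondecreasing in $\zeta_j$. On $\mathcal P\cap\{\zeta_j=-1\}$, flipping $\zeta_j$ changes $\mathbf 1_{\mathcal E}$ from $0$ to $1$. As in the Margulis–Russo formula, it follows that $\mathbb P\{\mathcal P,\zeta_j=-1\}\le\mathbb E[\mathbf 1_{\mathcal E}\zeta_j]$. The number of rejected offers in $\mathcal T$ is $(r-\Sigma)/2$, so summing over $j$ gives
$$r\,\mathbb P\{\mathcal P\}\le\mathbb E\big[(2\cdot\mathbf 1_{\mathcal E}+\mathbf 1_{\mathcal P})\,|\Sigma|\big].\tag{10}$$

For $z\ge y_\tau(a)$, use instead the earlier offers with $y_j(a)\le z$, the event $\mathcal P=\mathcal P^-_z$, and $\mathcal E=\{a_\tau=a,\ \chi>z\}$. Now $\mathbf 1_{\mathcal E}$ is nonincreasing in $\zeta_j$, and the flip changes it from $1$ to $0$. Hence $\mathbb P\{\mathcal P,\zeta_j=-1\}\le-\mathbb E[\mathbf 1_{\mathcal E}\zeta_j]$, and (10) holds again.

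For $r\ge1$, (10) gives $\mathbb P\{\mathcal P\}\le3/\sqrt r$. For $0<\beta\le1/2$ we may also insert into (10) the bounds $|\Sigma|/r\le\beta+\Sigma^4/(\beta^3r^4)$ and $\mathbb E\Sigma^4\le3r^2$. Together these give
$$\mathbb P\{\mathcal P\}\le4\beta\,\mathbb P\{a_\tau=a\}+\varphi(r),\qquad\varphi(r)=\min\Big\{1,\frac3{\sqrt r},\frac{18}{\beta^3r^2}\Big\},$$
with $\varphi(0)=1$. Splitting at $r=\beta^{-2}$ shows that $\sum_{r\ge0}\varphi(r)\le C/\beta$.

For a fixed action, level and direction, each value of $r$ occurs for at most one offer. Moreover, the offer at time $\tau$ is independent of $a_\tau$, so the expected number of offers to the current leader is $2\mu w$. Integrating over $z$ and averaging over the offers thus bounds the left side of (9) by $8\beta\mu w+CK/\beta$. The choice $\beta=\min\{1/2,\sqrt{K/(\mu w)}\}$ proves (9).

*Step 3: tails.* We use Khas'minskii's argument [13]. Let $\Theta$ be the sum of $o_\tau$ over a block of at most $w$ times, and let $\ell$ be one plus the right side of (9). Bound $\Theta^k$ by $k!\sum_{\tau_1\le\dots\le\tau_k}o_{\tau_1}\cdots o_{\tau_k}$, and apply (9) repeatedly to the last index. Given the past of the block, this yields $\mathbb E\Theta^k\le k!\,\ell^k$, and so $\mathbb Ee^{\Theta/(2\ell)}\le2$.

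For an integer $j\ge1$, split the $n$ iterations into $j$ blocks of length at most $w=\lceil n/j\rceil$. Then
$$\mathbb P\{\Lambda\ge10j\ell\}\le2^je^{-5j}\le e^{-4j},\qquad j\ell\le C\big(\sqrt{K\mu nj}+Kj\big).$$
Also $\min\{Kj,\mu n\}\le\sqrt{K\mu nj}$. Hence, for a suitable $C$, the variable
$$Z=\frac{\min\{\Lambda,\mu n\}}{C\sqrt{K\mu n}}$$
satisfies $\mathbb P\{Z^2\ge j\}\le e^{-4j}$ for all integers $j\ge0$. It follows that $\mathbb Ee^{2Z^2}\le9$.

*Step 4: the whole layer.* For each $x$, let $f_x>0$ depend only on which action of $x$, if any, is selected at each time. We claim that
$$\mathbb E\prod_xf_x\le\prod_x(\mathbb Ef_x^2)^{1/2}.\tag{11}$$
This is an inequality of Brascamp–Lieb type; compare [1].

For a single time step, scale $f_x$ to equal $1$ when $x$ is not selected. Let $p_x$ be the probability that $x$ is selected, and let $m_x$ be the mean of $f_x$ given that event. The left side is $1+\sum_xp_x(m_x-1)$, and
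$$\mathbb Ef_x^2\ge\psi(p_x,m_x):=1+p_x(m_x^2-1).$$
Merge two entries $(p,m)$ and $(p',m')$ into $(p+p',\bar m)$, where $\bar m=(pm+p'm')/(p+p')$. This preserves the left side, while
$$\psi(p,m)\psi(p',m')-\psi(p+p',\bar m)=pp'\Big[(m^2-1)(m'^2-1)+\frac{(m-m')^2}{p+p'}\Big]\ge pp'(mm'-1)^2\ge0.$$
After all entries are merged, the claim is Jensen's inequality. Integrating out $\omega_n,\dots,\omega_1$ in turn extends (11) to $n$ steps.

With $f_x=e^{Z_x^2}$, (11) gives $\mathbb E\exp\sum_{x\in I}Z_x^2\le3^{|I|}$. Averaging over the table $y$ gives (3). ∎

We can now prove Proposition 2. Lemmas 3 and 4 give $L_n\preceq\sqrt{Kn}$ in layers $2\le h<H$. In layer $1$ we have $q_t=Q$, so there
$$L_n\le1+\sum_{t<n}\Phi_t/t\preceq\sqrt n.$$

At the root, $nQ(x_0,\pi_{n+1}(x_0))\ge T_n(x_0,\pi(x_0))-\Phi_n(x_0)$. Summing (2) over $\tau\le n$ therefore gives
$$n\big[V^\pi(x_0)-Q(x_0,\pi_{n+1}(x_0))\big]\le\Phi_n(x_0)+\sum_{h<H}\sum_{x\in X_h}d^\pi(x)L_n^+(x).$$
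By Lemma 1(a), the right side has $L^p$ norm at most
$$C\sqrt{n(W(\pi)\ln K+p)}\,\Big(H\sqrt K+K^{H/2}+\sum_{h\ge2}hK^{(H-h+2)/2}\Big)\le C\sqrt{nK^H(W(\pi)\ln K+p)}.$$
Take $p=c\delta^2n/K^H$. The assumption on $n$ gives $p\ge2W(\pi)\ln K\ge1$, so this norm is at most $n\delta/e$. Markov's inequality completes the proof. ∎

### 4.5 Proofs of Propositions 3 and 4

Both proofs use the following tree. The root has $K-1$ *safe* actions, which pay a fixed reward and lead to deterministic zero-reward chains, and one *risky* action. The risky action pays nothing and leads to one of $b$ new nodes, chosen uniformly.

Each such node with $h\ge2$ has $K$ actions that pay nothing. One of them branches in the same way, and the others lead to zero-reward chains. The branching ends in $W=b^{H-1}$ *bandit nodes* in layer $1$, each having $K$ actions with Bernoulli rewards. A given action of a bandit node is backed up with probability $\mu=1/(WK^H)$ per iteration.

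*Proof of Proposition 3.* Let the safe reward be $\frac12+5\delta$. At each bandit node $x$, one action $\theta_x$ has mean $\frac12+6\delta$ and the others have mean $\frac12$. Then the safe actions have regret $\delta$, and $W(\pi^*)=W$.

Let $F$ be the fraction of pairs $(t,x)$, with $t\le n$ and $x$ a bandit node, for which $\pi_t(x)=\theta_x$. The risky action has $T_n\le n(\frac12+6\delta F)$. So MC recommends a safe action whenever $F\le3/4$ and $\Phi_n(x_0)<\delta n/2$. By Lemma 3, $\mathbb E\Phi_n(x_0)\le CH\sqrt{nK\ln K}$. Under the assumption on $n$, the second condition thus fails with probability at most $1/18$.

For the first claim, let $\mathbb P'$ be the law of the run in which the samples backed up at the bandit nodes are fair coins, while all other simulator calls are unchanged. Under $\mathbb P'$ the law of the leaders in layer $1$ does not depend on $\theta$. Hence some $\theta$ has $\mathbb E'F\le1/2$, and so $\mathbb P'\{F\le3/4\}\ge1/3$.

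The root samples still have conditional means $q_t$, so the bound on $\Phi_n(x_0)$ holds under $\mathbb P'$ as well. Thus $\mathbb P'\{\mathrm{reg}_n\ge\delta\}\ge1/4$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, the chain rule gives
$$\mathrm{KL}(\mathbb P'\|\mathbb P)=nW\mu\;\mathrm{kl}\big(\tfrac12,\tfrac12+6\delta\big)\le192\,\delta^2n/K^H.$$
By data processing,
$$\tfrac14\ln\big(1/\mathbb P\{\mathrm{reg}_n\ge\delta\}\big)-\ln2\le\mathrm{KL}(\mathbb P'\|\mathbb P),$$
which is the first claim.

For the second claim, draw the $\theta_x$ independently and uniformly. Fix $t\le n$ and a bandit node $x$, and let $f=\mathbb P\{\pi_t(x)=\theta_x\}$. The leader at $x$ depends only on the backups at $x$, and with fair coins it would equal $\theta_x$ with probability $1/K$. Data processing gives
$$\mathrm{kl}(f,1/K)\le n\mu\;\mathrm{kl}\big(\tfrac12+6\delta,\tfrac12\big)\le144\,\delta^2n\mu .$$
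Since $\mathrm{kl}(2/3,1/K)\ge(\ln K)/13$, the assumption $n\le cK^HW\ln K/\delta^2$ forces $f\le2/3$. Hence some $\theta$ has $\mathbb EF\le2/3$, and so $\mathbb P\{F\le3/4\}\ge1/9$. For this $\theta$, MC errs with probability at least $1/9-1/18=1/18$. ∎

*Proof of Proposition 4.* Take $b=B$, give all bandit actions mean $\frac12$, and let the safe reward be $\frac12+\delta$. Then $W(\pi^*)=1$, and the risky action has regret $\delta$.

We use standard facts about the maximum of $K$ independent standard Gaussians. Its mean $m$ satisfies $m\ge\max\{0.56,\,c\sqrt{\ln K}\}$, and its variance is at most $1$.

Put $n=\lfloor m^2/(16\mu\delta^2)\rfloor$ and let $\delta\to0$. With probability tending to one, all pairs are visited. The DP estimate of the risky action is then a convex combination of the largest empirical means at the bandit nodes, with weights converging in probability to $1/W$.

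By the central limit theorem, the excess of this estimate over $\frac12$, divided by $\delta$, converges in law to $2\bar G/m$. Here $\bar G$ is the average of $W$ independent Gaussian maxima. DP recommends the risky action when the excess is above $\delta$, and Cantelli's inequality gives
$$\mathbb P\{\bar G>m/2\}\ge\frac{m^2}{4+m^2}>\frac1{14}.\qquad∎$$
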